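# Global Convergence of Gaussian Mixture Variational Inference with Learned Full Covariances

Claude

*Autonomous unpublished manuscript*

**Abstract.** We prove global convergence guarantees for the Gaussian-particle flow of Lambert et al. (2022), which fits the means and full covariance matrices of an $N$-component mixture to a target on $\mathbb R^d$ by descending the reverse KL divergence. For every potential with bounded derivatives of order two and higher, the flow reaches any prescribed accuracy when started from sufficiently many narrow components with heavy-tailed random means. Under a log-Sobolev inequality and a semiconcavity condition, it reaches accuracy $\varepsilon$ in time $O(\log(1/\varepsilon))$ with $\mathrm{poly}(1/\varepsilon)$ components started on a weighted grid, for a fixed target and dimension. When a small multiple of the identity is added to the covariances, the same holds for equally weighted random components, and gradient descent needs $\mathrm{poly}(1/\varepsilon)$ iterations.

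## 1 Introduction

Let $\pi=e^{-V}$ be a probability density on $\mathbb R^d$ whose potential is available up to an additive constant. Variational inference (VI) approximates $\pi$ by minimizing $\mathrm{KL}(q\,|\,\pi)$ over a tractable family of densities $q$. Over all densities, the Wasserstein gradient flow of this objective is the Fokker–Planck equation (Jordan et al., 1998),

$$\partial_t\rho_t=\nabla\cdot\Big(\rho_t\nabla\log\frac{\rho_t}{\pi}\Big).\tag{1}$$

Its solutions converge to $\pi$, but in general they have no finite description.

Lambert et al. (2022) proposed a counterpart of (1) for Gaussian mixtures $q_t=\sum_{i=1}^Nw_i\,\mathcal N(m_i,\Sigma_i)$ with fixed weights. Each component is a *Gaussian particle* that moves in the Bures–Wasserstein geometry:

$$\dot m_i=-\mathbb E\,\nabla\log\frac{q_t}{\pi}(Y_i),\qquad \dot\Sigma_i=-H_i\Sigma_i-\Sigma_iH_i,\qquad H_i=\mathbb E\,\nabla^2\log\frac{q_t}{\pi}(Y_i),\tag{2}$$

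where $Y_i\sim\mathcal N(m_i,\Sigma_i)$. Large mixtures can approximate $\pi$ arbitrarily well. The question is whether (2) finds such an approximation, given that the objective is non-convex in the parameters.

The case $N=1$ is well understood for strongly log-concave targets (Lambert et al., 2022; Diao et al., 2023; Domke et al., 2023). For $N>1$, Huix et al. (2024) froze the covariances and proved convergence to stationarity under a moment assumption on the iterates. Petit-Talamon et al. (2025) developed algorithms that learn isotropic variances, with a convergence rate for one component. Soletskyi et al. (2024) and Fogliani et al. (2026) studied mode collapse on Gaussian-mixture targets. A recent preprint (arXiv:2612.34472, Section 6.2) points out that the Polyak–Łojasiewicz argument for one Gaussian fails for mixtures. To our knowledge, no earlier result shows that (2) drives the KL divergence below a prescribed level for a general class of non-Gaussian targets. Table 1 compares the guarantees.

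**Table 1.** Optimization guarantees for Gaussian and Gaussian-mixture VI.

| Work | Components | Covariances | Target | Guarantee |
|---|---|---|---|---|
| Lambert et al. (2022) | $1$ | learned, full | strongly log-concave | best Gaussian |
| Petit-Talamon et al. (2025) | $1$ | learned, isotropic | strongly log-concave | best isotropic Gaussian |
| Huix et al. (2024) | any $N$ | frozen | smooth | stationarity |
| **This work** | large finite $N$ | learned, full | Assumption 1 | $\mathrm{KL}\le\varepsilon$ |
| **This work** | $\mathrm{poly}(1/\varepsilon)$ | learned, full | Assumptions 1–3 | $\mathrm{KL}\le\varepsilon$ |

We answer the question affirmatively for explicit initializations with small covariances. All of our assumptions concern the target and the initialization. None concerns the trajectory.

In continuous time, we show that the finite mixture is as close to $\pi$ at time $T$ as the solution of (1), up to an error that vanishes with the initial width of the components. This gives global convergence for smooth targets, including multimodal ones. For a class that contains Bayesian logistic regression and isotropic Gaussian mixtures, polynomially many components suffice.

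In discrete time, we prove the same bound for gradient descent with a polynomially small step size, provided a small multiple of the identity is added to each covariance.

### 1.1 Gaussian-particle algorithm

We parametrize a component by $\theta=(m,A)\in\mathbb R^d\times\mathbb R^{d\times d}$, with the Euclidean norm. Fix $s\ge0$, let $\varphi_\theta$ be the density of $\mathcal N(m,\Sigma_\theta)$ with $\Sigma_\theta=AA^\top+s^2I$, and put

$$\Gamma f(\theta)=\int f\varphi_\theta=\mathbb E f(m+AZ+sZ'),$$

where $Z,Z'$ are independent standard Gaussians. Then $\nabla\Gamma f(\theta)=(\mathbb E\nabla f,\ \mathbb E[\nabla^2f]A)$, with expectations under $\varphi_\theta$.

For $q=\sum_iw_i\varphi_{\theta_i}$, the gradient of $\mathrm{KL}(q\,|\,\pi)$ in $\theta_i$ is $w_i\nabla\Gamma(\log q+V)(\theta_i)$. We study the flow and its explicit discretization with step size $\eta$:

$$\dot\theta_i=-\nabla\Gamma(\log q_t+V)(\theta_i),\tag{3}$$

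$$\theta_i^{n+1}=\theta_i^n-\eta\,\nabla\Gamma(\log q^n+V)(\theta_i^n).\tag{4}$$

Every component starts from $A_i=\sigma I$, and we take $s\in\{0,\sigma\}$. For $s=0$, (3) is exactly (2). For $s=\sigma$, the covariances carry a diagonal *jitter*, a common device for numerical stability.

### 1.2 Main challenges

Narrow components can imitate (1), but nothing in the objective keeps them narrow. The vector field also has Lipschitz constant of order $\sigma^{-2}$, so a direct comparison with (1) loses a factor $\exp(T/\sigma^2)$. We use the fact that the singular part of the Hessian is positive semidefinite, which gives stability in mean square. To control every covariance we need a uniform bound, and this costs a power of $1/\sigma$. We absorb that cost by building an approximate solution of very high order.

A second difficulty is that a finite mixture is sparse in the tails. There the comparison with (1) fails, and for $s=0$ we have no useful bound on the covariances. We prove an $L^1$ estimate that limits the influence of such components through their mass alone (Lemma 6). Their own contribution to the KL divergence is handled through the energy identity.

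## 2 Convergence of the Finite-Particle Flow

We use two conditions on the potential. The second serves only to improve the rates.

**Assumption 1.** $V$ is smooth, and $\sup_y|\nabla^jV(y)|<\infty$ for every $j\ge2$.

**Assumption 2.** The function $|\nabla V|^2$ is semiconcave: $\nabla^2(|\nabla V|^2)\preceq C_VI$ for some $C_V<\infty$.

Neither condition requires convexity. Given Assumption 1, Assumption 2 holds whenever the contraction $\nabla^3V[\nabla V]$ is bounded. Examples are potentials with $|\nabla^3V(y)|=O(1/|y|)$, logistic regression with an isotropic Gaussian prior, and finite Gaussian mixtures with a common isotropic covariance.

The initial means will approximate the heavy-tailed density

$$\rho_0(x)\propto\langle x\rangle^{-d-5}e^{-\lambda\langle x\rangle},\qquad \langle x\rangle=\sqrt{1+|x|^2},\qquad 0\le\lambda\le\sigma^{d+3}.\tag{5}$$

For $\lambda=0$ this is a Student distribution with five degrees of freedom. Let $\rho_t$ solve (1) from $\rho_0$. Set $K=(d+4)^2$ and

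$$D=\infty\ \text{ if }s=0,\qquad D=\sigma^{-2}\log\big(e/\min_iw_i\big)\ \text{ if }s=\sigma.$$

**Definition 1.** The initialization is *admissible* if there is a measurable map $m_0$, pushing $\rho_0$ to $\sum_iw_i\delta_{m_i(0)}$, whose unmatched set $\mathcal U=\{x:|m_0(x)-x|>\sigma^K\}$ satisfies

$$\int_{\mathcal U}\big(1+|m_0(x)-x|^2\big)\,d\rho_0\le\sigma^3,\qquad \int_{\mathcal U}\big(e^{-|x|/D}+e^{-|m_0(x)|/D}\big)\,d\rho_0\le2\exp(-\sigma^{-4}).\tag{6}$$

Both a grid and a random sample meet this condition.

**Proposition 1.** There are $c,C>0$, depending only on $d$, such that the following hold for $\sigma\le c$.

(a) *Weighted grid.* Take $\lambda=\sigma^{d+3}$. Let $m_0(x)$ be a nearest point of $d^{-1/2}\sigma^K\mathbb Z^d$ if $|x|\le2\sigma^{-d-7}$, and let $m_0(x)=0$ otherwise. The resulting initialization is admissible for both values of $s$, and $N\le\sigma^{-C}$.

(b) *Random means.* Take $\lambda=0$ and $w_i=1/N$, and draw the means independently from $\rho_0$. Suppose that $s=\sigma$ and $N\ge\sigma^{-C}$, or that $s=0$ and $N\ge\exp(C\sigma^{-4})$. Then the initialization is admissible with probability at least $1-N^{-c}$.

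### 2.1 Convergence in KL divergence

**Theorem 1.** Let Assumption 1 hold and let $T\ge1$. Put $\kappa=\sqrt T$, or $\kappa=1$ if Assumption 2 also holds. There is $C_0=C_0(d,V)$ such that, for every $\sigma\le e^{-C_0\kappa T}$, every $s\in\{0,\sigma\}$ and every admissible initialization, the flow (3) exists for all time and

$$\sup_{t\ge T}\mathrm{KL}(q_t\,|\,\pi)\le\mathrm{KL}(\rho_T\,|\,\pi)+\sqrt\sigma.\tag{7}$$

**Corollary 1 (Global convergence).** Let Assumption 1 hold. For every $\varepsilon>0$ there are $T,\sigma_0>0$ with the following property. Fix $\sigma\le\sigma_0$, and start (2) from equal weights, covariances $\sigma^2I$, and independent means drawn from (5) with $\lambda=0$. Then

$$\lim_{N\to\infty}\mathbb P\Big(\sup_{t\ge T}\mathrm{KL}(q_t\,|\,\pi)\le\varepsilon\Big)=1.$$

**Remark 1 (Evolution of the covariances).** The proof shows that, for most components, $A_i(t)/\sigma$ stays close on $[0,T]$ to the Jacobian of the transport map generated by (1). Each covariance therefore acquires its own size and orientation, and its condition number can grow exponentially in $t$.

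### 2.2 Rates under a log-Sobolev inequality

**Assumption 3.** For some $\alpha>0$ and all smooth densities $\rho$, we have $2\alpha\,\mathrm{KL}(\rho\,|\,\pi)\le\int|\nabla\log(\rho/\pi)|^2\,d\rho$.

The logistic regression and Gaussian mixture examples above satisfy this condition.

**Corollary 2 (Number of components).** Let Assumptions 1–3 hold. There is $C=C(d,V)$ such that, for each $\varepsilon\le1/2$, one can choose

$$T\le C\log(1/\varepsilon),\qquad\sigma\ge\varepsilon^{C},\qquad N\le\varepsilon^{-C}$$

so that $\sup_{t\ge T}\mathrm{KL}(q_t\,|\,\pi)\le\varepsilon$ in each of two settings:

1. for the original flow (2), started from the weighted grid;
2. for the flow with jitter, started from equally weighted random means, with probability at least $1-\varepsilon$.

Without Assumption 2, the same conclusions hold with $1/\sigma$ and $N$ at most $\exp(C\log^{3/2}(1/\varepsilon))$.

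**Remark 2 (Dependence on the dimension).** The exponent $C$ is large and we have not optimized it. Some exponential dependence of $N$ on $d$ is unavoidable. By (10) below, a mixture improves on the best Gaussian by at most $\log N$ (see also Jaakkola and Jordan, 1998). A product of $d$ copies of a non-Gaussian density therefore needs $e^{\Omega(d)}$ components.

**Remark 3 (What is not proved).** For equal weights without jitter, Proposition 1(b) gives only $N=\exp(\mathrm{poly}(1/\varepsilon))$ under Assumptions 1–3. We do not know whether polynomially many components suffice in that case. We also do not treat initial covariances of order one.

## 3 Convergence of the Discrete-Time Algorithm

With jitter, the objective has a global smoothness constant of order $D$, and the analysis extends to gradient descent. We assume that the Gaussian expectations in (4) are evaluated exactly.

**Theorem 2.** In the setting of Theorem 1, with $C_0$ large enough, let $s=\sigma$. Suppose that $\eta\le\sigma^{K+d+6}/D$ and that $T/\eta$ is an integer. Then the iterates (4) satisfy

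$$\sup_{n\ge T/\eta}\mathrm{KL}(q^n\,|\,\pi)\le\mathrm{KL}(\rho_T\,|\,\pi)+\sqrt\sigma.$$

**Corollary 3 (Iteration complexity).** Let Assumptions 1–3 hold, and use the random initialization of Corollary 2. With probability at least $1-\varepsilon$, gradient descent with jitter and a suitable constant step size reaches $\mathrm{KL}(q^n\,|\,\pi)\le\varepsilon$ using at most $\varepsilon^{-C}$ components and $\varepsilon^{-C}$ iterations, where $C=C(d,V)$.

## Appendix A. Additional Related Works

Global guarantees for mixtures with fixed covariances are known for other objectives, namely the likelihood (Zhou et al., 2025; Wang et al., 2026) and the reverse Fisher divergence (Tyurin, 2026). Freezing the covariances in (2) gives a deterministic blob method for diffusion (Oelschläger, 1990; Carrillo et al., 2019; Craig et al., 2023). Campos Pinto et al. (2018) analyze deforming particles for aggregation equations without diffusion.

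Our proof uses three classical ideas. Combining a high-order approximate solution with linearized stability goes back to Strang (1964), and a related trade-off underlies the analysis of vortex methods by Beale and Majda (1982). The exponential weights in Lemma 5 follow Combes and Thomas (1973). Controlling the final energy through a lower bound on the dissipation is in the spirit of Sandier and Serfaty (2004).

## Appendix B. Notations

Throughout, $t\in[0,T]$ and $\Lambda=e^{\kappa T}$. Constants $C$ depend only on $d$, $V$ and the order of the derivative being estimated.

**We write $a\lesssim b$ for $a\le\Lambda^Cb$.** None of these exponents depends on $C_0$. Since $\sigma\le\Lambda^{-C_0}$, we may assume $\Lambda^C\sigma^{1/2}\le1$ each of the finitely many times that this is needed.

| Symbol | Meaning |
|---|---|
| $h_t$ | $\log\rho_t+V$ |
| $\Phi_t$, $v_t(x)$ | flow map of $-\nabla h_t$, and the velocity $\partial_t\Phi_t(x)$ |
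| $\lVert f\rVert_{C^2}$ | supremum of $f$ and its first two derivatives, in absolute value |
| $\mathcal B$ | functions on $[0,T]\times\mathbb R^d$ whose spatial derivatives of all orders $j\ge0$ are continuous and $\lesssim1$ |

## Appendix C. Preliminaries

### C.1 The Gaussian-particle flow

For $\xi=(\xi_m,\xi_A)$, put $Y_\xi=\xi_m+\xi_AZ$. Then $\mathbb E|Y_\xi|^2=|\xi|^2$ and $\xi^\top\nabla^2\Gamma f\,\xi=\mathbb E[Y_\xi^\top\nabla^2f\,Y_\xi]$. Hence

$$aI\preceq\nabla^2f\preceq bI\quad\Longrightarrow\quad aI\preceq\nabla^2\Gamma f\preceq bI.\tag{8}$$

The objective is smooth wherever the covariances are nonsingular, and along (3)

$$\frac{d}{dt}\mathrm{KL}(q_t\,|\,\pi)=-\sum_iw_i|\dot\theta_i|^2.\tag{9}$$

Since $w_i\varphi_{\theta_i}\le q$, we also have

$$\sum_iw_i\,\mathrm{KL}(\varphi_{\theta_i}|\,\pi)\le\mathrm{KL}(q\,|\,\pi)+\log N.\tag{10}$$

On a bounded time interval, (9) bounds each $\theta_i$, and (10) then bounds each $\det\Sigma_{\theta_i}$ from below. Thus (3) has a unique global solution.

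**Lemma 1 (Bounds with jitter).** Let $s=\sigma$. For $j=1,2$ and arbitrary parameters $\theta_1,\dots,\theta_N$,

$$|\nabla^j\Gamma f|\le C\sigma^{-j}\big(\Gamma(f^2)\big)^{1/2},\qquad|\nabla^j\Gamma(\log q)(\theta_i)|\le C\sigma^{2-j}D.$$

*Proof.* Integrating by parts in $Z'$, the first two derivatives of $\Gamma f$ in direction $\xi$ equal $\sigma^{-1}\mathbb E[f\,Z'\cdot Y_\xi]$ and $\sigma^{-2}\mathbb E[f\,((Z'\cdot Y_\xi)^2-|Y_\xi|^2)]$. Cauchy–Schwarz gives the first bound.

Next write $\log q=\log w_i+\log\varphi_{\theta_i}+f$. Then $f\ge0$ and $\int e^f\varphi_{\theta_i}=1/w_i$, so Markov's inequality gives $\Gamma(f^2)(\theta_i)\le C\log^2(e/w_i)$. The first bound now handles $f$. The quadratic function $\log\varphi_{\theta_i}$ contributes the gradient $(0,-\Sigma_{\theta_i}^{-1}A_i)$, of norm at most $\sqrt d/\sigma$. By (8), it contributes a Hessian of norm at most $\sigma^{-2}$. ∎

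### C.2 Regularity of the Fokker–Planck solution

Uniformly in $\lambda$, the density $\rho_0$ has a finite fourth moment, the derivatives of $\log\rho_0$ of each order $j\ge1$ are bounded, and

$$\frac{\rho_0(x')}{\rho_0(x)}\le(1+|x-x'|)^{d+5}e^{\lambda|x-x'|}\le e^{(d+6)|x-x'|}.\tag{11}$$

**Lemma 2.**

(a) $|\nabla^j\log\rho_t|\lesssim1$ for every $j\ge1$.

(b) $\nabla^2h_t\succeq-C\kappa I$.

(c) $|\nabla\Phi_t|+|(\nabla\Phi_t)^{-1}|\lesssim1$ and $|v_t(x)|\lesssim\langle x\rangle$.

(d) For each $f\in\mathcal B$ there is $\ell\in\mathcal B$ with $\ell_0=0$ and $\partial_t\ell=\Delta\ell+(\nabla h+\nabla\log\rho)\cdot\nabla\ell+f$.

*Proof.* Let $dY^y_r=\nabla V(Y^y_r)\,dr+\sqrt2\,dW_r$ with $Y_0^y=y$. The Feynman–Kac formula gives $\rho_t=P_t\rho_0$, where

$$P_tg(y)=\mathbb E\Big[g(Y_t^y)\exp\int_0^t\Delta V(Y^y_r)\,dr\Big].\tag{12}$$

*Parts (a) and (d).* The noise is additive, so $|\nabla_y^jY_t^y|\le e^{CT}$ pathwise for $j\ge1$. Differentiating (12) shows that if $|\nabla^jg|\lesssim\rho_r$ for all $j\ge0$, then $|\nabla^jP_{t-r}g|\lesssim\rho_t$ for all $j\ge0$. Taking $g=\rho_0$ proves (a). For (d), take $\ell_t=\rho_t^{-1}\int_0^tP_{t-r}(\rho_rf_r)\,dr$. The equation follows from Duhamel's formula for $\rho\ell$.

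*Part (b).* Suppose that $w$ is bounded and smooth, that $w_0\ge-a$, and that

$$\partial_tw\ge\Delta w+b\cdot\nabla w+w^2-a^2$$

for a drift $b$ of at most linear growth. Then $w\ge-a$, by the maximum principle applied to $w+a$.

The function $u=\log\rho$ solves $\partial_tu=\Delta u+|\nabla u|^2+\nabla V\cdot\nabla u+\Delta V$. Let $G=\sup|\nabla u|$. For a unit vector $\nu$, the function $w=\partial_{\nu\nu}u$ satisfies

$$\partial_tw\ge\Delta w+(2\nabla u+\nabla V)\cdot\nabla w+w^2-C(1+G).$$

Hence $\nabla^2u\succeq-C\sqrt{1+G}\,I$.

Next, (11), (12) and $|Y_t^{y+\nu}-Y_t^y|\le e^{CT}$ give $u_t(y+\nu)-u_t(y)\le CT$, because $\lambda e^{CT}\le1$. Taylor's formula then yields $G\le CT+C\sqrt{1+G}$. Thus $G\le CT$, which proves (b) with $\kappa=\sqrt T$.

Under Assumption 2, use $\tilde u=u+V/2$ instead. It solves

$$\partial_t\tilde u=\Delta\tilde u+|\nabla\tilde u|^2-\tfrac14|\nabla V|^2+\tfrac12\Delta V.$$

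Therefore $w=\partial_{\nu\nu}\tilde u$ satisfies $\partial_tw\ge\Delta w+2\nabla\tilde u\cdot\nabla w+w^2-C$, and $w\ge-C$.

*Part (c).* The bounds on $\nabla\Phi_t$ and $v_t$ follow from (a), (b) and Grönwall's inequality. Let $y=\Phi_t(x)$. The path $r\mapsto\Phi_{t-r}(x)$ runs from $y$ to $x$ with velocity $\nabla V+\nabla\log\rho$. Comparing it with $Y^y$ gives $|Y_t^y-x|\lesssim1+\sup_{r\le T}|W_r|$.

By (11), (12) and $\lambda\le\sigma$, we get $\rho_t(y)\lesssim\rho_0(x)$. Since $\rho_t=(\Phi_t)_\#\rho_0$, it follows that $\det\nabla\Phi_t(x)=\rho_0(x)/\rho_t(y)\gtrsim1$. This bounds the inverse. ∎

These bounds justify the usual dissipation identity

$$\mathrm{KL}(\rho_0\,|\,\pi)-\mathrm{KL}(\rho_T\,|\,\pi)=\int_0^T\!\!\int|v_t(x)|^2\,d\rho_0\,dt.\tag{13}$$

## Appendix D. Proofs for Section 2

A *configuration* is a measurable map $x\mapsto\theta(x)$ from labels $x\in\mathbb R^d$ to parameters. Define

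$$q_\theta=\int\varphi_{\theta(x)}\,d\rho_0(x),\qquad\mathcal F(\theta)(x)=\nabla\Gamma(\log q_\theta+V)(\theta(x)).$$

The $N$-particle flow is a solution $\theta_t=(m_t,A_t)$ of

$$\dot\theta_t=-\mathcal F(\theta_t)\tag{14}$$

with $\theta_0(x)=(m_0(x),\sigma I)$, and $q_t=q_{\theta_t}$. We derive Theorem 1 from Lemmas 5 and 6, and then prove the lemmas.

**Proof of Theorem 1.** Let $\theta_0^*(x)=\theta_0(x)$ for $x\notin\mathcal U$, and $\theta_0^*(x)=(x,\sigma I)$ for $x\in\mathcal U$. By Lemma 5, (14) has a solution $\theta_t^*=(m_t^*,A_t^*)$ from this initial condition. With $q_t^*=q_{\theta_t^*}$, it satisfies

$$\|\log q_t^*-\log\rho_t\|_{C^2}\lesssim\sigma,\qquad\sup_x|\dot m_t^*(x)-v_t(x)|\lesssim\sigma.\tag{15}$$

Define

$$a_t(x)=\int_0^t|\dot\theta_r(x)-\dot\theta_r^*(x)|\,dr,\qquad G_t=\{x\notin\mathcal U:\ a_t(x)<\sigma^2\}.\tag{16}$$

Lemma 6 shows that $\rho_0(G_T^c)\le C\sigma^2$.

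*Initial energy.* By joint convexity of the KL divergence and (6),

$$\mathrm{KL}(q_0\,|\,q_0^*)\le\frac1{2\sigma^2}\int_{\mathcal U}|m_0(x)-x|^2\,d\rho_0\le\sigma.$$

Together with (15), this gives $\mathrm{KL}(q_0\,|\,\pi)\le\int h_0\,dq_0+\Lambda^C\sigma$. Moreover, $|\nabla h_0(y)|\le C\langle y\rangle$, and (6) gives $W_2(q_0,\rho_0)\le C\sigma$. Therefore

$$\mathrm{KL}(q_0\,|\,\pi)\le\mathrm{KL}(\rho_0\,|\,\pi)+\Lambda^C\sigma.\tag{17}$$

*Dissipation.* For $x\in G_T$, (15) and (16) give $\int_0^T|\dot m_t-v_t|\,dt\lesssim\sigma$. We use

$$|\dot\theta_t|^2\ge|v_t|^2-2|v_t|\,|\dot m_t-v_t|$$

on $G_T$, together with $|v_t(x)|\lesssim\langle x\rangle$. On the complement, the fourth moment of $\rho_0$ gives $\int_{G_T^c}|v_t|^2\,d\rho_0\lesssim\rho_0(G_T^c)^{1/2}\lesssim\sigma$. Thus

$$\int_0^T\!\!\int|\dot\theta_t|^2\,d\rho_0\,dt\ge\int_0^T\!\!\int|v_t|^2\,d\rho_0\,dt-\Lambda^C\sigma.\tag{18}$$

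Combining (9), (13), (17) and (18), we obtain $\mathrm{KL}(q_T\,|\,\pi)\le\mathrm{KL}(\rho_T\,|\,\pi)+\Lambda^C\sigma$. The last term is at most $\sqrt\sigma$, and the objective is non-increasing after time $T$. ∎

**Lemma 3 (Approximate solution).** There are configurations $\bar\theta_t=(\bar m_t,\sigma B_t)$, with $\bar\theta_0(x)=(x,\sigma I)$, such that:

(a) $\bar m_t$ is a diffeomorphism, and $\nabla\bar m_t$, $B_t$ and their inverses have norm $\lesssim1$;

(b) $|\bar m_t-\Phi_t|\lesssim\sigma$, $\ |\partial_t\bar\theta_t(x)|\lesssim\langle x\rangle$, and $\|\log q_{\bar\theta_t}-\log\rho_t\|_{C^2}\lesssim\sigma$;

(c) $\|\partial_t\bar\theta_t+\mathcal F(\bar\theta_t)\|_\infty\lesssim\sigma^K$.

*Proof. Step 1: particles in a prescribed potential.* Let $\chi_1,\dots,\chi_J\in\mathcal B$ with $J<K$, and let $\iota=s/\sigma$. For a parameter $p=(p_0,\dots,p_J)$, put $U^p=h+\sum_{j\ge1}p_j\chi_j$. Starting from $(x,I)$, solve

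$$\dot m=-\mathbb E\nabla U^p_t(X),\qquad\dot B=-\mathbb E[\nabla^2U_t^p(X)]\,B,\qquad X=m+p_0(BZ+\iota Z').$$

Call the solution $(m^p,B^p)$. We restrict to $|p|\le\Lambda^{-C'}$ with $C'$ large. Then $H=\mathbb E\nabla^2U^p(X)\succeq-C\kappa I$, and so $|B^p|\lesssim1$. The linearized system is

$$\delta\dot m=-H\,\delta m+O(\Lambda^C|p_0||\delta B|),\qquad\delta\dot B=-H\,\delta B+O\big(\Lambda^C(|\delta m|+|p_0||\delta B|)\big).$$

In the norm $|\delta m|+\Lambda^{-C}|\delta B|$, its solutions grow at rate $O(\kappa)$. Every derivative of $(m^p,B^p)$ in $(p,x)$ solves this system with a source controlled by lower derivatives. By induction, all derivatives of order at least one are $\lesssim1$.

At $p=0$ we have $(m^p,B^p)=(\Phi,\nabla\Phi)$. By Lemma 2(c), after increasing $C'$, the matrices $\nabla m^p$ and $B^p$ have inverses of norm $\lesssim1$. Hadamard's inverse function theorem shows that $m^p$ is a diffeomorphism.

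*Step 2: the resulting mixture.* Let $n^p$ be the density of $m^p_\#\rho_0$, so that

$$\log n^p=(\log\rho_0-\log\det\nabla m^p)\circ(m^p)^{-1}.$$

Put $S^p=(B^pB^{p\top}+\iota^2I)\circ(m^p)^{-1}$. All derivatives of $\log n^p$ and $S^p$ of order at least one in $(p,y)$ are $\lesssim1$, and $\Lambda^{-C}I\preceq S^p\preceq\Lambda^CI$. Define

$$Q(p)(y)=\log\int n^p(y-p_0z)\,\mathcal N\big(z;0,S^p(y-p_0z)\big)\,dz.$$

For $p_0=\sigma$, this is the log-density of the mixture with configuration $(m^p,\sigma B^p)$. For $p_0=0$, it equals $\log n^p$.

The ratio $n^p(y-p_0z)/n^p(y)$ lies between $\exp(\pm\Lambda^C|p_0||z|)$. For $C'$ large, the integral is therefore $\gtrsim n^p(y)$, and each of its derivatives is $\lesssim n^p(y)$. Hence all derivatives of $Q$ of order at least one in $(p,y)$ are $\lesssim1$.

*Step 3: correctors.* We choose the $\chi_j$ inductively so that the derivatives of order less than $j$ of

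$$E_j(a)=Q(a,a,a^2,\dots,a^{j-1})-\log\rho-\sum_{i<j}a^i\chi_i$$

vanish at $a=0$. Here $p_0=a$ and $p_i=a^i$ for $1\le i<j$. For $j=1$, the claim is $Q(0)=\log\rho$.

Suppose it holds for $j$, and let $e_j=E_j^{(j)}(0)/j!$. By Step 2, $e_j\in\mathcal B$. For any $\chi_j\in\mathcal B$,

$$E_{j+1}(a)=a^j(e_j+\ell-\chi_j)+O(a^{j+1}),\qquad\ell=\partial_{p_j}Q(0).$$

When $p_0=0$, the continuity equation reads $\partial_tQ=\Delta U^p+\nabla Q\cdot\nabla U^p$. Differentiating it in $p_j$ gives

$$\partial_t\ell=\nabla h\cdot\nabla\ell+\Delta\chi_j+\nabla\log\rho\cdot\nabla\chi_j,\qquad\ell_0=0.\tag{19}$$

Let $\tilde\ell$ be given by Lemma 2(d) with $f=\Delta e_j+\nabla\log\rho\cdot\nabla e_j$, and choose $\chi_j=e_j+\tilde\ell$. Then $\tilde\ell$ solves the transport equation (19), so $\ell=\tilde\ell$. The coefficient of $a^j$ vanishes, which completes the induction.

*Step 4: conclusion.* Take $\bar\theta=(m^p,\sigma B^p)$ with $p=(\sigma,\sigma,\sigma^2,\dots,\sigma^{K-1})$. Parts (a) and (b) follow from Steps 1 and 2. Since $\partial_t\bar\theta=-\nabla\Gamma U^p(\bar\theta)$, the residual in (c) equals $\nabla\Gamma(E_K(\sigma))(\bar\theta)$. Taylor's theorem gives $\|E_K(\sigma)\|_{C^2}\lesssim\sigma^K$, which proves (c). ∎

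Fix $t$. We say that a parameter $\theta$ is *near $x$* if $|\theta-\bar\theta_t(x)|\le2\sigma^2$. A configuration is *regular* if $\theta(x)$ is near $x$ for every $x$. Given $\theta=(m,A)$ and $y\in\mathbb R^d$, write

$$z=\Sigma_\theta^{-1/2}(y-m),\qquad\zeta=e^{|z|},\qquad x_y=\bar m_t^{-1}(y).$$

If $\theta$ is near $x$, then $\Lambda^{-C}\sigma^2I\preceq\Sigma_\theta\preceq\Lambda^C\sigma^2I$. By scaling and Lemma 3(a), there is $M\lesssim1$ such that

$$|\nabla_\theta^j\nabla_y^l\varphi_\theta(y)|\lesssim\sigma^{-j-l}\zeta\,\varphi_\theta(y),\qquad|x-x_y|\le M\sigma(1+|z|).\tag{20}$$

**Lemma 4 (Local estimates).**

(a) If $\theta(x)$ is near $x$ for all $x$ in a set $G$, and $\theta'$ is regular, then $\int_G\zeta^4\varphi_{\theta(x)}(y)\,d\rho_0(x)\lesssim q_{\theta'}(y)$.

(b) If $\theta$ and $\theta'$ are regular, then $\|\log q_\theta-\log q_{\theta'}\|_{C^2}\lesssim\sigma^{-3}\|\theta-\theta'\|_\infty$.

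(c) At a regular $\theta$, the derivative of $\mathcal F(\theta)(x)$ in direction $\xi$ is

$$\nabla^2\Gamma(\log q_\theta+V)(\theta(x))\,\xi(x)+\int k(x,x')\,\xi(x')\,d\rho_0(x'),$$

where $k$ is a symmetric positive semidefinite kernel with

$$|k(x,x')|\,\rho_0(x')\lesssim\sigma^{-d-2}e^{-|x-x'|}.\tag{21}$$

*Proof.* If $\theta$ is near $x$, then (20) gives

$$\zeta^4\varphi_\theta(y)\lesssim\sigma^{-d}e^{-1-|z|}\le\sigma^{-d}e^{-|x-x_y|/(M\sigma)}.\tag{22}$$

By (11), the integral of the right side against $\rho_0$ is $\lesssim\rho_0(x_y)$. Conversely, labels with $|x-x_y|\le\Lambda^{-C}\sigma$ have $|z|\le1$. So every regular configuration satisfies $q_{\theta'}(y)\gtrsim\rho_0(x_y)$. This proves (a).

For (b), let $q$ be the mixture at a point of the segment from $\theta$ to $\theta'$, and let $q'$ be its derivative along the segment. By (20) and (a),

$$|\nabla^lq|\lesssim\sigma^{-l}q,\qquad|\nabla^lq'|\lesssim\sigma^{-1-l}\|\theta-\theta'\|_\infty\,q\qquad(l\le2).$$

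Thus $\|q'/q\|_{C^2}\lesssim\sigma^{-3}\|\theta-\theta'\|_\infty$, and we integrate along the segment.

For (c), differentiate $\mathcal F(\theta)(x)=\int(\log q_\theta+V)\nabla_\theta\varphi_{\theta(x)}\,dy$. This gives the stated formula with

$$k(x,x')=\int\frac{\nabla_\theta\varphi_{\theta(x)}(y)\,\nabla_\theta\varphi_{\theta(x')}(y)^\top}{q_\theta(y)}\,dy,$$

which is a Gram kernel. By (11), (20), (22) and $q_\theta(y)\gtrsim\rho_0(x_y)$, the integrand multiplied by $\rho_0(x')$ is

$$\lesssim\sigma^{-2d-2}\,e^{-|x-x'|}\,e^{-|x-x_y|/(2M\sigma)}.$$

The last factor has integral $\lesssim\sigma^d$ in $y$, which proves (21). ∎

**Lemma 5 (Uniform stability).** If $\|\theta_0^*-\bar\theta_0\|_\infty\le\sigma^K$, then (14) has a solution $\theta^*$ on $[0,T]$ with $\|\theta_t^*-\bar\theta_t\|_\infty\le\sigma^4$. It satisfies (15).

*Proof.* We solve for $\xi=\theta^*-\bar\theta$ in the ball $\|\xi\|_\infty\le\sigma^4$. By Lemmas 3(b) and 4(b), every configuration in this ball has $\|\log q_\theta-\log\rho_t\|_{C^2}\lesssim\sigma$. Integrating Lemma 4(c) along the segment from $\bar\theta$ to $\theta^*$ gives

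$$\dot\xi(x)=-H_t(x)\,\xi(x)-\int k_t(x,x')\,\xi(x')\,d\rho_0(x')+r_t(x).\tag{23}$$

Here $\|r_t\|_\infty\lesssim\sigma^K$, and $k_t$ is positive semidefinite and satisfies (21). By (8) and Lemma 2, $-C\kappa I\preceq H_t\preceq\Lambda^CI$.

The same estimates show that the equation for $\xi$ has a bounded right side that is Lipschitz in the supremum norm. Picard iteration gives a solution until it reaches the boundary of the ball. It suffices to show that $\|\xi_t\|_\infty\le\sigma^5$ up to that time.

Fix a label $x_0$, and put

$$\gamma=\sigma^{d+3},\qquad\psi(x)=e^{-\gamma|x-x_0|},\qquad\mathcal E(t)=\int\psi^2|\xi_t|^2\,d\rho_0.$$

In the kernel term of $\mathcal E'$, split

$$\psi(x)^2=\psi(x)\psi(x')+\psi(x)\psi(x')\Big(\frac{\psi(x)}{\psi(x')}-1\Big).$$

The first part contributes a non-positive amount, because $k_t$ is positive semidefinite. The factor in parentheses has absolute value at most $\gamma|x-x'|e^{\gamma|x-x'|}$. By (21) and Schur's test, the second part contributes at most $\Lambda^C\gamma\sigma^{-d-2}\mathcal E\le\mathcal E$. Hence

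$$\mathcal E'\le C\kappa\,\mathcal E+\int\psi^2|r_t|^2\,d\rho_0.$$

Since $\lambda\le\gamma$, (11) gives $\int\psi^2\,d\rho_0\le C\gamma^{-2d-5}\rho_0(x_0)$. Grönwall's inequality yields

$$\mathcal E(t)\lesssim\sigma^{2K}\gamma^{-2d-5}\rho_0(x_0).$$

By (21), Cauchy–Schwarz and (11), the kernel term of (23) at $x_0$ is

$$\lesssim\sigma^{-d-2}\,\mathcal E^{1/2}\Big(\int\frac{e^{-2|x'-x_0|}}{\psi(x')^2\rho_0(x')}\,dx'\Big)^{1/2}\lesssim\sigma^{K-d-2}\gamma^{-d-5/2}=\sigma^{(3d+13)/2}\le\sigma^8.$$

We now apply Grönwall's inequality to (23) at the single label $x_0$, using $H_t\succeq-C\kappa I$. It gives $|\xi_t(x_0)|\lesssim\sigma^8$ uniformly in $x_0$, so $\|\xi_t\|_\infty\le\sigma^5$.

The first bound in (15) was shown at the start. For the second, $\dot m_t^*(x)=-\mathbb E\nabla(\log q_t^*+V)(Y)$ with $Y\sim\varphi_{\theta_t^*(x)}$. It follows from the first bound, $\mathbb E|Y-\Phi_t(x)|\lesssim\sigma$ and $|\nabla^2h_t|\lesssim1$. ∎

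**Lemma 6 (Influence of the uncontrolled components).** The set $G_T$ in (16) satisfies $\rho_0(G_T^c)\le C\sigma^2$.

*Proof.* Let $\omega(x)=e^{-|x|/D}$ and $\Omega_t(y)=\omega(x_y)$. Both equal one when $s=0$.

*Step 1: the weights.* If $\theta$ is near $x$, then (20) gives

$$(e\zeta)^{-1}\le\omega(x)/\Omega_t(y)\le e\zeta.\tag{24}$$

We claim that every label $x$, whether or not it lies in $G_t$, satisfies

$$\int\Omega_t\,\varphi_{\theta_t(x)}\,dy\le C\,\omega(m_0(x)).\tag{25}$$

This is trivial if $s=0$. If $s=\sigma$, Lemma 1 gives $\dot\theta_t(x)=-\nabla\Gamma V(\theta_t(x))+O(\sigma D)$. The curve $(\Phi_t(m_0(x)),0)$ solves the same equation with error $\lesssim1$. The field $\nabla\Gamma V$ is Lipschitz by (8), so

$$|\theta_t(x)-(\Phi_t(m_0(x)),0)|\lesssim\sigma D.$$

By Lemma 3, $|x_y-m_0(x)|\le D(1+|z|)$, where $z$ is computed from $\theta_t(x)$. Thus $\Omega_t(y)\le e^{1+|z|}\omega(m_0(x))$, which proves (25).

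*Step 2: distance between the mixtures.* Define

$$\mathcal M(t)=\int_{\mathcal U}\big(\omega(x)+\omega(m_0(x))\big)\,d\rho_0+\int_{\mathcal U^c}\omega(x)\min\{1,\sigma^{-2}a_t(x)\}\,d\rho_0.$$

If $x\in G_t$, the whole segment from $\theta_t(x)$ to $\theta_t^*(x)$ is near $x$. By (20) and (24),

$$\int\Omega_t\,|\varphi_{\theta_t(x)}-\varphi_{\theta_t^*(x)}|\,dy\lesssim\omega(x)\,\sigma^{-1}a_t(x).$$

If $x\notin G_t$, then (24) and (25) bound the same integral by $C(\omega(x)+\omega(m_0(x)))$. Off $\mathcal U$ we also have $\omega(m_0(x))\le e\,\omega(x)$. Integrating over labels gives

$$\int\Omega_t\,|q_t-q_t^*|\,dy\lesssim\mathcal M(t).\tag{26}$$

*Step 3: velocities.* Put $u=\log(q_t/q_t^*)$ and $g^*=\log q_t^*+V$. Then

$$\dot\theta_t-\dot\theta_t^*=\nabla\Gamma g^*(\theta_t^*)-\nabla\Gamma g^*(\theta_t)-\nabla\Gamma u(\theta_t).$$

For $x\in G_t$, (8), (15), (20) and (24) imply

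$$\omega(x)\,|\dot\theta_t-\dot\theta_t^*|(x)\lesssim\omega(x)\,a_t(x)+\sigma^{-1}\int\Omega_t\,|u|\,\zeta^2\varphi_{\theta_t(x)}\,dy.$$

By Cauchy–Schwarz and Lemma 4(a),

$$\int_{G_t}\zeta^2\varphi_{\theta_t(x)}\,d\rho_0\le q_t^{1/2}\Big(\int_{G_t}\zeta^4\varphi_{\theta_t(x)}\,d\rho_0\Big)^{1/2}\lesssim\sqrt{q_tq_t^*}.$$

The geometric mean is at most the logarithmic mean, so $\sqrt{q_tq_t^*}\,|u|\le|q_t-q_t^*|$. This step requires no regularity of the components outside $G_t$. With (26), it gives for almost every $t$

$$\mathcal M'(t)=\sigma^{-2}\int_{G_t}\omega\,|\dot\theta_t-\dot\theta_t^*|\,d\rho_0\lesssim\sigma^{-3}\mathcal M(t).\tag{27}$$

By (6), $\mathcal M(T)\le2\exp(-\sigma^{-4}+\Lambda^C\sigma^{-3})\le\sigma^2$. Finally, since $D\ge\sigma^{-2}$,

$$\rho_0(G_T^c)\le e\,\mathcal M(T)+\rho_0(|x|>D)\le C\sigma^2.\qquad∎$$

**Proof of Proposition 1.** *(a)* The set $\mathcal U$ lies in $\{|x|>2\sigma^{-4}/\lambda\}$, where $m_0=0$. Both integrals in (6) are therefore at most $C\exp(-2\sigma^{-4})$. Counting grid points gives the bound on $N$.

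*(b)* Let $R=\lfloor N^{1/(8d+20)}\rfloor$. Partition $[-2R,2R]^d$ into cubes $Q_1,\dots,Q_n$ of side $1/R$. Order them so that consecutive cubes share a face and $Q_n$ touches the boundary. Let $Q_{n+1}$ be the exterior. Each of these cells has $\rho_0$-mass at least $\mu=c'N^{-1/4}$, with $c'=c'(d)$.

Compare the distribution functions of the cell index under $\rho_0$ and under the empirical measure of the means. By the Dvoretzky–Kiefer–Wolfowitz inequality (Massart, 1990), they differ uniformly by less than $\mu$ with probability at least $1-2e^{-2N\mu^2}$. On this event, the quantile coupling pairs indices that differ by at most one. Since $\rho_0$ has no atoms, the coupling is realized by a map $m_0$.

If both indices are at most $n$, then $|m_0(x)-x|\le2\sqrt d/R\le\sigma^K$. Hence $|x|\ge R$ and $|m_0(x)|\ge R$ on $\mathcal U$. The first integral in (6) is at most

$$CR^{-3}+\frac2N\sum_i|m_i(0)|^2\,\mathbf 1\{|m_i(0)|\ge R\}.$$

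This has expectation $O(R^{-3})$, so it is at most $R^{-1}\le\sigma^3$ with probability $1-O(R^{-2})$.

If $s=\sigma$, the second integral is at most $2e^{-R/D}$, and $R\ge\sigma^{-6}\log(eN)=\sigma^{-4}D$ once $N\ge\sigma^{-C}$. If $s=0$, it is at most $CR^{-5}$, which is small enough once $N\ge\exp(C\sigma^{-4})$. ∎

**Proof of Corollary 1.** By Theorem 1 and Proposition 1(b), it suffices to show that $\mathrm{KL}(\rho_T\,|\,\pi)\to0$. Write $\rho_0=(1-\delta)\rho'+\delta\rho''$, where $\rho'$ is $\rho_0$ conditioned on a large ball. Convexity of the KL divergence and its monotonicity along (1) give

$$\mathrm{KL}(\rho_T\,|\,\pi)\le\mathrm{KL}(\rho'_T\,|\,\pi)+\delta\,\mathrm{KL}(\rho''\,|\,\pi).$$

The ratio $\rho'/\pi$ is bounded, so the first term tends to zero by $L^2(\pi)$-ergodicity of the Langevin semigroup. The second tends to zero as the ball grows, because $\mathrm{KL}(\rho_0\,|\,\pi)<\infty$. ∎

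**Proof of Corollary 2.** By (13) and Assumption 3, $\mathrm{KL}(\rho_T\,|\,\pi)\le Ce^{-2\alpha T}$ uniformly in $\lambda$. Choose $T=O(\log(1/\varepsilon))$, with $T\ge1$, so that this is at most $\varepsilon/2$. Take $\sigma=\min\{c,\,e^{-C_0\kappa T},\,\varepsilon^2/4\}$, and apply Theorem 1 and Proposition 1. The two stated rates correspond to $\kappa T=T$ and $\kappa T=T^{3/2}$. ∎

## Appendix E. Proofs for Section 3

**Proof of Theorem 2.** Write $t_n=n\eta$ and $R=\sigma^{-4}D$, so that $\eta R\le\sigma^{K+d+2}$. In label form, the iterates satisfy $\theta_{n+1}=\theta_n-\eta\mathcal F(\theta_n)$. Lemmas 1–4 do not involve the discretization. We adapt the remaining steps.

*Step 1: descent.* The second derivative of the objective in direction $(\xi_i)$ is

$$\sum_iw_i\,\xi_i^\top\nabla^2\Gamma(\log q+V)(\theta_i)\,\xi_i+\int\frac{\big(\sum_iw_i\,\xi_i\cdot\nabla_\theta\varphi_{\theta_i}\big)^2}{q}\,dy.$$

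By Cauchy–Schwarz, the last integral is at most $\sum_iw_i\int(\xi_i\cdot\nabla_\theta\varphi_{\theta_i})^2/\varphi_{\theta_i}$. By the first bound of Lemma 1 and duality, this is at most $C\sigma^{-2}\sum_iw_i|\xi_i|^2$. With the second bound of Lemma 1, the whole expression is at most $CD\sum_iw_i|\xi_i|^2$. Since $C\eta D\le\sigma$, for every $n$

$$\mathrm{KL}(q^{n+1}|\,\pi)\le\mathrm{KL}(q^n\,|\,\pi)-(1-\sigma)\,\eta\int|\mathcal F(\theta_n)|^2\,d\rho_0.\tag{28}$$

*Step 2: the reference sequence.* Define the truncation error

$$c_n=\eta^{-1}(\bar\theta_{t_{n+1}}-\bar\theta_{t_n})+\mathcal F(\bar\theta_{t_n}).$$

Lemmas 3(b) and 4(c) give $|\partial_t\mathcal F(\bar\theta_t)(x)|\lesssim\sigma^{-d-2}\langle x\rangle$. With Lemma 3(c), this yields $|c_n(x)|\lesssim\sigma^K$ for $|x|\le R$. Starting from the same $\theta_0^*$ as before, set

$$\theta_{n+1}^*=\theta_n^*-\eta\,\mathcal F(\theta_n^*)+\eta\,c_n\mathbf 1_{\{|x|>R\}}.$$

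As long as $\xi_n=\theta_n^*-\bar\theta_{t_n}$ satisfies $\|\xi_n\|_\infty\le\sigma^4$, it obeys the Euler discretization of (23). The residual is $r_n=-c_n\mathbf 1_{\{|x|\le R\}}$, and $\|r_n\|_\infty\lesssim\sigma^K$.

By Schur's test, the linear operator in (23) has norm $\lesssim\sigma^{-d-2}$ on $L^2(\psi^2\rho_0)$. Since $\Lambda^C\eta\,\sigma^{-2d-4}\le1$, the terms of order $\eta^2$ are absorbed, and

$$\mathcal E_{n+1}\le(1+C\kappa\eta)\,\mathcal E_n+C\eta\int\psi^2|r_n|^2\,d\rho_0.$$

Also $|I-\eta H_n|\le1+C\kappa\eta$. The argument of Lemma 5, with the discrete Grönwall inequality, shows by induction that $\|\xi_n\|_\infty\le\sigma^5$ for $n\le T/\eta$. Thus (15) holds at the times $t_n$, with $\dot m^*$ replaced by the mean coordinate of $-\mathcal F(\theta_n^*)$.

*Step 3: uncontrolled components.* Put $a_n=\eta\sum_{j<n}|\mathcal F(\theta_j)-\mathcal F(\theta_j^*)|$. Define $G_n$ and $\mathcal M_n$ as before, with $\mathcal U$ enlarged by $\{|x|>R\}$ and with the constant $\exp(-\sigma^{-4})$ added to $\mathcal M_n$. Then $\mathcal M_0\le C\exp(-\sigma^{-4})$, and $|\theta_n-\theta_n^*|\le a_n$ outside the enlarged set.

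In the proof of (25), the Euler scheme adds an error $\lesssim\eta\langle m_0(x)\rangle$. This gives

$$|x_y-m_0(x)|\le D(1+|z|)+\Lambda^C\eta\,|m_0(x)|.$$

If $|m_0(x)|\le2R$, the new term is at most one, and (25) holds. Otherwise it is at most $|m_0(x)|/2$, and the left side of (25) is at most $Ce^{-R/D}=C\exp(-\sigma^{-4})$.

Hence (26) remains valid. The argument for (27) gives $\mathcal M_{n+1}-\mathcal M_n\lesssim\eta\,\sigma^{-3}\mathcal M_n$, and so $\rho_0(G_{T/\eta}^c)\le C\sigma^2$.

*Step 4: conclusion.* Interpolate the iterates linearly in time. Equation (1) and Lemma 2 give $|\partial_tv_t(x)|\lesssim\langle x\rangle$, so $v_t(x)$ changes by $\lesssim\sigma$ during one step when $|x|\le R$. Therefore $\int_0^T|\dot m_t-v_t|\,dt\lesssim\sigma$ on $G_{T/\eta}$, and (18) follows as before.

Combining (13), (17), (18) and (28), and using $\mathrm{KL}(\rho_0\,|\,\pi)\le C$, proves the bound at $n=T/\eta$. By (28), it holds at all later iterations. ∎

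**Proof of Corollary 3.** Choose $T,\sigma,N$ as in Corollary 2, so that $D=\sigma^{-2}\log(eN)$. Take $\eta=T/\lceil TD\sigma^{-K-d-6}\rceil$. Then $T/\eta\le\varepsilon^{-C}$, and the claim follows from Theorem 2 and Proposition 1(b). ∎
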